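\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\II}{\mathbb{I}}

\begin{document}

\title{Likelihood ratio Haar smoothing of piecewise-constant Poisson signals: exact asymptotic worst-case risk and rate-optimal cycle spinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood ratio Haar (LRH) smoother is known to estimate a piecewise-constant Poisson intensity of dyadic length $n$ at the rate $n^{\beta-1}$, for any fixed $\beta\in(0,1)$, if the intensity is bounded and bounded away from zero and the finest scales are discarded. We find its exact asymptotic worst-case mean-square error. Over intensities in $[0,M]$ with at most $N$ change-points, for fixed $M>0$ and $N\ge 1$, the error is equivalent to $4(2N-1)M n^{-1}\log n\,\log_2\log n$ when the universal threshold is used and no scale is discarded. No deterministic tuning does asymptotically better. We then show that cycle spinning removes the iterated logarithm, by means of a finite-sample oracle inequality that holds for every non-negative intensity. With a cross-validated threshold, the cycle-spun smoother attains the minimax risk up to an absolute constant, simultaneously for all $2\le N<n$ and $M\ge 1/n$. A single random shift has the same guarantee and takes linear time. For piecewise-constant means and the universal threshold, the rates of the upper bounds extend to Gaussian noise with known variance and to scaled chi-squared noise with known degrees of freedom.
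\end{abstract}

\section{Introduction}

Haar wavelet thresholding is among the simplest ways of removing noise from a signal that is close to piecewise constant. Under i.i.d.\ Gaussian noise, the `universal' threshold of \cite{dj94} serves at all scales and locations. For Poisson counts the variance of a Haar coefficient depends on the unknown intensity, and has to be accounted for. The Haar-Fisz method \citep{fn04} divides each coefficient by an estimate of its standard deviation. The likelihood ratio Haar (LRH) smoother of \cite{f17} instead keeps a coefficient when the root of the likelihood ratio statistic for the equality of the two underlying local means exceeds a Gaussian threshold.

The main result of \cite{f17}, Theorem 4.1 there, concerns intensities of length $n$ that have at most $N$ change-points and are bounded above and away from zero. All coefficients supported on at most $n^\beta$ observations are set to zero, for a fixed $\beta\in(0,1)$. With probability tending to one, the average squared error is then $O(Nn^{\beta-1}+Nn^{-1}\log^2 n)$. The numerical work in that paper uses a different estimator, which discards no scales and averages over all cyclic shifts of the data. This averaging is known as cycle spinning, or non-decimated smoothing \citep{cd95,ns95}, and the theorem does not cover it.

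Even without the term $Nn^{\beta-1}$, one would be left with $Nn^{-1}\log^2 n$, which is the customary rate for thresholding on such signals. A change-point affects up to $\log_2 n$ Haar coefficients, and the usual oracle inequalities charge a multiple of $\log n$ for each large one. This is so for the Gaussian inequality of \cite{dj94}, and for the Poisson inequality of \cite{rr10}, which needs no lower bound on the intensity. The same rate appears for the data-adaptive Haar bases of \cite{f18}. Likelihood-based thresholding of Poisson data is also studied by \cite{kn04}, in Hellinger loss and for intensities bounded above and away from zero.

Better rates are known for estimators that search over partitions. Under Gaussian noise, penalized least squares achieves $Nn^{-1}\log(en/N)$ \citep{bm01}, which is the minimax rate for $N\ge 2$ \citep{ghz20}. For Poisson data, \cite{bb09} obtain this rate in a Hellinger-type loss, with no conditions on the intensity, by comparing all pairs of partitions. \cite{cl14} analyse penalized likelihood segmentation, under bounds on the intensity and on the lengths of the segments.

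We show that in squared error no search over partitions is needed, because the second logarithm overstates the risk of hard thresholding. We prove three results for Poisson data of dyadic length.
\begin{enumerate}
\item With the universal threshold and no scales discarded, the non-decimated LRH smoother has mean-square error $O\{(N+1)Mn^{-1}\log n\}$ for all intensities in $[0,M]$ with at most $N$ change-points. The implied constant is absolute. The bound is a special case of an oracle inequality for arbitrary intensities.
\item For fixed $N\ge1$ and $M>0$, the worst-case mean-square error of the decimated LRH smoother, under its best deterministic tuning, is asymptotically $4(2N-1)Mn^{-1}\log n\,\log_2\log n$. Thus cycle spinning improves the order of the worst-case risk.
\item With a cross-validated threshold, the non-decimated smoother attains the rate $NMn^{-1}\log\{1+n\min(1,M)/N\}$ for all $2\le N<n$ and $M\ge 1/n$, and this rate is minimax. One random shift suffices, which gives a linear-time estimator.
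\end{enumerate}
We are not aware of earlier versions of the first two results for Haar thresholding, even under Gaussian noise.

The proofs start from the familiar fact that hard thresholding estimates a coefficient far above the threshold at the cost of its variance only. What has to be controlled is therefore the energy of the true coefficients that lie below a multiple of the threshold. Our main technical step is a sharp analysis of this energy. The non-zero coefficients fall into at most $2N-1$ chains of nested intervals. At coarse scales, a coefficient in a chain is small only at the end of a long run of equal binary digits in the position of the chain, and successive runs of this kind must roughly double in length. There is room for about $\log_2\log n$ of them, but after a random shift their expected number is bounded.

In Section \ref{sec:meth} we define the estimators, and in Section \ref{sec:spec} we give the coefficients for specific distributions. Section \ref{sec:th} contains the Poisson results, and Section \ref{sec:links} their Gaussian and chi-squared counterparts. Section \ref{sec:disc} lists what remains open. All proofs are in the appendix.

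\section{General methodology}
\label{sec:meth}

Throughout, $n=2^J$ with $J\ge 3$, and $\|\cdot\|$ is the $l_2$-norm. The vector $\mathbf X=(X_1,\ldots,X_n)$ has independent entries from a one-parameter family, with mean vector $\Theta=(\theta_1,\ldots,\theta_n)$. In the Poisson case we write $\Lambda=(\lambda_1,\ldots,\lambda_n)$ in place of $\Theta$. An index $\eta\in\{2,\ldots,n\}$ is a change-point of a vector if its entries at $\eta-1$ and $\eta$ differ.

Let $\mathcal D$ be the set of the $n-1$ dyadic intervals $I=\{(k-1)2^j+1,\ldots,k2^j\}$, where $j=1,\ldots,J$ is the scale and $k=1,\ldots,2^{J-j}$. Let $U_I$ and $V_I$ be the sums of the data over the left and right halves of $I$, and put
\[
S_I=U_I+V_I,\qquad W_I=U_I-V_I,\qquad d_I=|I|^{-1/2}W_I,\qquad \mu_I=E(d_I).
\]
The detail coefficients $d_I$ and the smooth coefficient $n^{-1/2}\sum_i X_i$ form the orthonormal Haar transform of $\mathbf X$.

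Consider testing that the mean is constant on $I$, against the alternative that it is constant on each half of $I$. The LRH coefficient $g_I$ of \cite{f17} is the square root of twice the log-likelihood ratio for this test, with the sign of $W_I$.

\subsection{Decimated and non-decimated smoothing}

Given a threshold $t\ge 0$ and $J_0\in\{0,\ldots,J\}$, the decimated smoother $\hat\Theta_{t,J_0}$ is computed as follows.
\begin{enumerate}
\item Set $\hat\mu_I=0$ if $|I|\le 2^{J_0}$, and $\hat\mu_I=d_I\II(|g_I|>t)$ otherwise.
\item Invert the Haar transform, using the $\hat\mu_I$ and the unchanged smooth coefficient.
\end{enumerate}
We write $\hat\Theta_t=\hat\Theta_{t,0}$. With $T_h$ the cyclic shift by $h$ places, the shifted and the non-decimated smoothers are
\[
\hat\Theta^h_t(\mathbf X)=T_{-h}\hat\Theta_t(T_h\mathbf X),\qquad
\tilde\Theta_t=n^{-1}\sum_{h=0}^{n-1}\hat\Theta_t^h .
\]
We denote by $H$ a uniform random element of $\{0,\ldots,n-1\}$, independent of everything else. Expectations include all auxiliary randomization.

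\subsection{Threshold selection for Poisson data}
\label{sec:cv}

To adapt to a large number of change-points, or to very low counts, we choose $t$ by cross-validation. Cross-validation of wavelet thresholds goes back to \cite{n96}. We split the data by thinning, as in \cite{b07} and \cite{ndgw24}.
\begin{enumerate}
\item Draw $X_i'\sim\mathrm{Bin}(X_i,1/2)$ independently given $\mathbf X$, and set $\mathbf X''=\mathbf X-\mathbf X'$.
\item For $l=2,\ldots,L$, where $L=\lceil\log_2(2\log n)\rceil$, let $t_l=2^{l/2}$ and $F_l=2\tilde\Lambda_{t_l}(\mathbf X')$.
\item Let $\Lambda^\star$ be the first $F_l$ that minimizes $\|F_l-2\mathbf X''\|$.
\end{enumerate}
The single-shift version of $\Lambda^\star$ uses $F_l=2\hat\Lambda^H_{t_l}(\mathbf X')$, with the same $H$ for all $l$. It needs $n$ binomial draws and $O(n)$ further operations. Indeed, the criterion is then a sum over Haar coefficients in which each term changes at most once as $l$ increases, so that a cumulative sum yields all its values.

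\section{Specific distributions}
\label{sec:spec}

We drop the subscript $I$ when no confusion can arise. The following formulae are those of \cite{f17}, written in terms of sums. For Poisson data, with $0\log 0=0$,
\begin{equation}
\label{eq:gp}
g^2=2U\log(2U/S)+2V\log(2V/S).
\end{equation}
We also use the Fisz coefficient $f=W/S^{1/2}$, and we set $f=g=0$ if $S=0$. For scaled chi-squared data, $X_i\sim\theta_i m^{-1}\chi^2_m$,
\begin{equation}
\label{eq:gc}
g^2=-\tfrac12 m|I|\log\{1-(W/S)^2\}.
\end{equation}
For $X_i\sim N(\theta_i,\sigma^2)$ we have $g=d/\sigma$, so the LRH smoother is ordinary hard thresholding.

\section{Theoretical analysis of the Poisson smoothers}
\label{sec:th}

In this section $X_i\sim\mathrm{Pois}(\lambda_i)$, where $\lambda_i=0$ is allowed. We put
\[
\bar\Lambda=\max_i\lambda_i,\qquad \|\Lambda\|_1=\sum_i\lambda_i,\qquad n^*=\min(n,\|\Lambda\|_1).
\]
The quantity $n^*$ plays the role of an effective sample size. We write $\mathcal P_n(N,M)$ for the set of vectors in $[0,M]^n$ with at most $N$ change-points. The letter $C$ denotes an absolute constant, not always the same one.

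\begin{theorem}
\label{th:oracle}
Let $\Lambda\in[0,\infty)^n$, let $N\ge0$ be an integer, and let $t\ge 2$ satisfy $n^*e^{-t^2/2}\le N+1$. For every $\Gamma\in\mathbb R^n$ with at most $N$ change-points,
\begin{align}
E\|\tilde\Lambda_t-\Lambda\|^2\le E\|\hat\Lambda^H_t-\Lambda\|^2&\le 5\|\Lambda-\Gamma\|^2+C(N+1)\bar\Lambda t^2,\label{eq:ti}\\
E\|\hat\Lambda_t-\Lambda\|^2&\le 5\|\Lambda-\Gamma\|^2+C(N+1)\bar\Lambda t^2(1+\log_2J).\label{eq:dec}
\end{align}
The universal threshold $t=(2\log n)^{1/2}$ meets the conditions for all $\Lambda$ and $N$.
\end{theorem}

Take $\Gamma=\Lambda$ and the universal threshold. Then (\ref{eq:dec}) replaces the rate $Nn^{\beta-1}$ of \cite{f17} by $Nn^{-1}\log n\,\log\log n$, and (\ref{eq:ti}) gives $Nn^{-1}\log n$ for the estimator used in that paper's simulations. The bounds hold in expectation and for each $n$. They involve neither the minimum of $\Lambda$ nor the squared jump sizes, and they place no condition on the spacing of the change-points.

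The next result shows that the iterated logarithm in (\ref{eq:dec}) cannot be removed, and identifies the constant in front of it.

\begin{theorem}
\label{th:exact}
Fix an integer $N\ge1$ and $M>0$, and let
\[
\mathcal R_n(t,J_0)=\sup_{\Lambda\in\mathcal P_n(N,M)}E\|\hat\Lambda_{t,J_0}-\Lambda\|^2 .
\]
As $n\to\infty$, both $\mathcal R_n\{(2\log n)^{1/2},0\}$ and $\inf_{t\ge0,\,0\le J_0\le J}\mathcal R_n(t,J_0)$ are equal to
\[
\{1+o(1)\}\;4(2N-1)\,M\log n\,\log_2\log n .
\]
The same holds if the supremum is restricted to $\Lambda\in[M/2,M]^n$.
\end{theorem}

The last sentence shows that the lower bound is not caused by low counts, and that it applies under the assumptions of \cite{f17}. The factor $2N-1$ is the number of nodes of a binary tree with $N$ leaves. At coarse scales, a group of change-points whose jumps nearly cancel acts as one further small jump, and costs as much as an individual change-point.

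Finally, we compare the cross-validated smoother with the best possible estimator.

\begin{theorem}
\label{th:minimax}
Let $\Lambda^\star$ be either version of the estimator of Section \ref{sec:cv}. For every $\Lambda\in[0,\infty)^n$, every integer $N\ge0$ and every $\Gamma\in\mathbb R^n$ with at most $N$ change-points,
\begin{equation}
\label{eq:cv}
E\|\Lambda^\star-\Lambda\|^2\le 10\|\Lambda-\Gamma\|^2+C(N+1)\bar\Lambda\log\Big(e+\frac{n^*}{N+1}\Big).
\end{equation}
Moreover, let $2\le N<n$, $M\ge1/n$ and $\phi=NM\log\{1+n\min(1,M)/N\}$. Then
\begin{equation}
\label{eq:mm}
\frac{\phi}{640}\le\inf_{\check\Lambda}\sup_{\Lambda\in\mathcal P_n(N,M)}E\|\check\Lambda-\Lambda\|^2
\le\sup_{\Lambda\in\mathcal P_n(N,M)}E\|\Lambda^\star-\Lambda\|^2\le C\phi,
\end{equation}
where the infimum is over all estimators, including randomized ones.
\end{theorem}

The estimator $\Lambda^\star$ uses neither $N$ nor $M$. For $M\ge 1$ the rate is the one familiar from partition selection \citep{bm01,bb09}, and the point of the theorem is that a linear-time thresholding rule attains it. For $M<1$, the expected count $nM$ replaces $n$ inside the logarithm. If $M$ is fixed and $2\le N\le n^{1-\delta}$ for a fixed $\delta>0$, then (\ref{eq:ti}) and (\ref{eq:mm}) show that the non-decimated smoother is already rate-optimal with the universal threshold.

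\section{Links with Gaussian and chi-squared smoothing}
\label{sec:links}

Our analysis of the small coefficients does not involve the noise, so it can be reused for other distributions.

\begin{theorem}
\label{th:other}
Suppose that $X_i\sim N(\theta_i,\sigma^2)$ with $\sigma>0$ known, or that $X_i\sim\theta_im^{-1}\chi_m^2$ with $\theta_i>0$ and $m\ge1$ known. Let $\Theta$ have at most $N$ change-points, and let $v=\max_i\mathrm{Var}(X_i)$ and $t=(2\log n)^{1/2}$. Then
\[
E\|\tilde\Theta_t-\Theta\|^2\le C(N+1)v\log n,\qquad
E\|\hat\Theta_t-\Theta\|^2\le C(N+1)v(1+\log_2J)\log n .
\]
\end{theorem}

In the Gaussian case these are the classical Haar hard thresholding estimators of \cite{cd95} and \cite{dj94}. Neither this theorem nor Theorem \ref{th:oracle} follows from an oracle inequality whose right-hand side is $\sum_I\min\{\mu_I^2,\mathrm{Var}(d_I)\log n\}$. For a single jump of fixed size at $\lfloor n/3\rfloor$, that sum is already of order $\log^2n$.

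\section{Additional discussion}
\label{sec:disc}

The constants in the finite-sample bounds have not been optimized; the proof of Theorem \ref{th:oracle} gives $C=1640$. Since $\log_2\log n$ grows very slowly, Theorem \ref{th:exact} should not be read as a numerical approximation at moderate sample sizes.

We do not know the exact constant for the non-decimated smoother. We also make no claim of minimax optimality for $N=1$, where the Gaussian minimax rate is $n^{-1}\log\log n$ \citep{ghz20}. Lemma \ref{lem:chain} uses the Haar recursion in an essential way, and it would be interesting to have an analogue for smoother wavelets and piecewise polynomials.

\appendix

\section{Technical results}

The first three lemmas concern Poisson data on one interval $I\in\mathcal D$. Let $\bar\lambda_I$ be the average of $\Lambda$ over $I$, so that $\mathrm{Var}(d_I)=\bar\lambda_I$. We write
\[
s=E(S)=|I|\bar\lambda_I,\qquad \nu=\mu_I\bar\lambda_I^{-1/2}=s^{-1/2}E(W),\qquad \psi(t)=2(t^2+2)e^{-t^2/2},
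\]
where $\nu$ is defined if $s>0$. In any model, we write $r_I=E\{d_I\II(|g_I|>t)-\mu_I\}^2$. Splitting according to whether $d_I$ is kept gives
\begin{equation}
\label{eq:split}
r_I\le \mathrm{Var}(d_I)+\mu_I^2P(|g_I|\le t).
\end{equation}
Also, if $P(|g|>u)\le 2e^{-u^2/2}$ for all $u>0$, then
\begin{equation}
\label{eq:psi}
E\{g^2\II(|g|>t)\}=t^2P(|g|>t)+\int_{t^2}^\infty P(g^2>x)\,dx\le\psi(t).
\end{equation}
Tail bounds of this form for likelihood roots are studied by \cite{w21}. We only need two cases that follow directly from Chernoff's bound. The first inequality of the next lemma is in \cite{f17}.

\begin{lemma}
\label{lem:fg}
If $S\ge1$, then $f^2\le g^2\le\min(f^2+f^4/S,\;2S\log 2)$.
\end{lemma}

{\bf Proof.} With $x=W/S\in[-1,1]$, we have $f^2=Sx^2$, and (\ref{eq:gp}) reads
\[
g^2=S\{(1+x)\log(1+x)+(1-x)\log(1-x)\}=S\sum_{k\ge1}\frac{x^{2k}}{k(2k-1)}.
\]
The coefficients of the series are positive, the first equals $1$, and their sum is $2\log2<2$. All three inequalities follow.

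\begin{lemma}
\label{lem:fisz}
If $s>0$, then $E(f-\nu)^2\le4$.
\end{lemma}

{\bf Proof.} As $|W|\le S$,
\[
|f-s^{-1/2}W|\le s^{-1/2}S^{1/2}|S^{1/2}-s^{1/2}|\le s^{-1/2}|S-s|.
\]
Hence $|f-\nu|\le s^{-1/2}\{|W-E(W)|+|S-s|\}$. Both $W$ and $S$ have variance $s$, which gives the result.

\begin{lemma}
\label{lem:risk}
For $t\ge2$ and $\kappa>1$,
\begin{align}
r_I&\le 5\mu_I^2+\psi(t)\bar\lambda_I\min(1,s^2),\label{eq:small}\\
r_I&\le\{1+4\kappa^2(\kappa-1)^{-2}\}\bar\lambda_I+\mu_I^2\,\II(|\mu_I|\le\kappa t\bar\lambda_I^{1/2}).\label{eq:large}
\end{align}
\end{lemma}

{\bf Proof.} We may assume $s>0$. As in \cite{kn04}, we condition on $S$. Then $W$ is a sum of $S$ independent signs with mean $\rho=E(W)/s$. Let $P_0$ and $E_0$ refer to this conditional law with $\rho$ replaced by $0$. Chernoff's bound for the binomial distribution states that $P_0(|g|>u)\le2e^{-u^2/2}$. By Lemma \ref{lem:fg} and (\ref{eq:psi}), $E_0\{f^2\II(|g|>t)\}\le\psi(t)$.

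Given $S$, both $|f|$ and $|g|$ are functions of $|W|$. Put $\xi=|\rho|S^{1/2}$. The density of the law of $|W|$ with respect to its law under $P_0$ is
\[
\tfrac12(1-\rho^2)^{(S-|W|)/2}\{(1+\rho)^{|W|}+(1-\rho)^{|W|}\}\le\cosh(\rho W)=\cosh(\xi f).
\]
If $\xi\le1$, then $\cosh(\xi f)\le1+\xi^2(\cosh f-1)$. Under $P_0$, the even moments of the normalized sum of signs $f$ are at most those of a standard normal variable $Z$. Therefore
\[
E_0\{f^2(\cosh f-1)\}\le E\{Z^2(\cosh Z-1)\}=2e^{1/2}-1<5/2 .
\]
If $\xi>1$, then $E(f^2\mid S)=1-\rho^2+\xi^2\le2\xi^2$. Moreover, by Lemma \ref{lem:fg}, $|g|>2$ is possible only if $S\ge3$. In all cases, therefore,
\[
E\{W^2\II(|g|>t)\mid S\}\le\II(S\ge3)\{S\psi(t)+\tfrac52\rho^2S^2\}.
\]
Now $E\{S\,\II(S\ge3)\}=sP(S\ge2)\le s\min(1,s^2)$, and $E\{S^2\II(S\ge3)\}\le\frac32E\{S(S-1)\}=\frac32s^2$. Dividing by $|I|$ and using $\rho^2s^2=|I|\mu_I^2$, we get
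\[
E\{d^2\II(|g|>t)\}\le\psi(t)\bar\lambda_I\min(1,s^2)+4\mu_I^2 .
\]
Whenever $\rho w\ge0$, we have $P(W=w\mid S)\ge P(W=-w\mid S)$. Hence $\mu_IE\{d\,\II(|g|>t)\}\ge0$, and expanding the square in $r_I$ gives (\ref{eq:small}).

If $|\nu|\le\kappa t$, then (\ref{eq:large}) is immediate from (\ref{eq:split}). Otherwise, Lemmas \ref{lem:fg} and \ref{lem:fisz} give
\[
\mu_I^2P(|g|\le t)\le\bar\lambda_I\nu^2P(|f|\le t)\le\frac{4\bar\lambda_I\nu^2}{(|\nu|-t)^2}\le\frac{4\kappa^2\bar\lambda_I}{(\kappa-1)^2},
\]
and (\ref{eq:large}) again follows from (\ref{eq:split}).

\vspace{10pt}

We now turn to the Haar coefficients of piecewise-constant vectors. Start from a vector of length $2^{j_0}$, $j_0\ge1$, with first entry $\alpha_0$, last entry $\alpha_1$ and average $a_{j_0}$. At each scale $j=j_0+1,\ldots,j_1$, where $j_1\le J$, double its length in one of two ways: attach a constant block with value $c_j=\alpha_0$ on the left, or one with value $c_j=\alpha_1$ on the right. We call this a {\em doubling sequence}. It creates no new change-points. A {\em run} is a maximal set of consecutive scales at which the same side is used.

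Let $a_j=(a_{j-1}+c_j)/2$ be the average after step $j$, and let $z_j=a_j-c_j$. The coarsest detail coefficient of the vector obtained at step $j$ has magnitude $y_j=2^{j/2}|z_j|$. We have
\begin{equation}
\label{eq:rec}
z_j=\tfrac12(a_{j-1}-c_j)=\tfrac12(z_{j-1}+c_{j-1}-c_j),
\end{equation}
where the second form applies for $j\ge j_0+2$. In particular, $y_j^2$ is halved at each step within a run.

\begin{lemma}
\label{lem:chain}
Let $\tau>0$ and $\Sigma=\sum_{j=j_0+1}^{j_1}y_j^2\II(y_j\le\tau)$. For every doubling sequence, $\Sigma\le(13+2\log_2J)\tau^2$. If the sides are chosen independently and with equal probabilities, then $E(\Sigma)\le24\tau^2$.
\end{lemma}

{\bf Proof.} Call a scale $j$ small if $y_j\le\tau$. If $\alpha_0=\alpha_1$, then $y_j^2$ is halved at every step, so $\Sigma\le2\tau^2$. Otherwise, by applying an affine map to the entries and rescaling $\tau$, we may assume $\alpha_0=0$ and $\alpha_1=1$. Let $p\in\mathbb Z$ satisfy $2^p\le\tau^2<2^{p+1}$.

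We first consider the scales $j\le p$. Let $i$ be the first small one among them, if there is any. By (\ref{eq:rec}) and induction, $|z_j|\le2^{i-j}|z_i|+1$ for $j\ge i$, so that $y_j^2\le2(2^{i-j}\tau^2+2^j)$. These scales therefore contribute at most $8\tau^2$ to $\Sigma$.

For the scales $j>p$ we use two facts:
\begin{equation}
\label{eq:facts}
|z_j|<2^{(p+1-j)/2}\ \text{ if $j$ is small},\qquad
a_j=2^{i-j}\Big(a_i+\sum_{l=i+1}^j2^{l-i-1}c_l\Big)\ \text{ for } j_0\le i\le j .
\end{equation}

Suppose that the sides are random. By (\ref{eq:facts}), $a_{j-1}$ is uniform on $2^{j-1-j_0}$ points spaced $2^{j_0+1-j}$ apart, and it is independent of $c_j$. The scale $j$ is small exactly when $a_{j-1}$ lies in the interval of length $4\tau2^{-j/2}$ centred at $c_j$. This has probability at most $4\cdot2^{(p+1-j)/2}+2^{j_0+1-j}$. Summing over $j>\max(p,j_0)$ gives at most $4/(1-2^{-1/2})+2<16$. Hence $E(\Sigma)\le8\tau^2+16\tau^2$.

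Now let the sides be arbitrary. The scales $p+1$, $p+2$ and $p+3$ contribute at most $3\tau^2$. Let $j>i\ge p+4$ be small scales in different runs. By the symmetry $x\mapsto1-x$ we may assume $c_j=0$. Then
\[
z_j=a_j=2^{i-j}\Big(z_i+c_i+\sum_{l=i+1}^j2^{l-i-1}c_l\Big)\ge2^{i-j-1},
\]
because $|z_i|<1/2$ and at least one of $c_i,\ldots,c_j$ equals $1$. Comparing with (\ref{eq:facts}) gives $i-j-1<(p+1-j)/2$, that is,
\[
j-p-3>2(i-p-3).
\]
Suppose that $k\ge1$ runs contain a small scale $j\ge p+4$, and pick one such scale from each. The first and the last of them differ by at least $2^{k-1}-1$ and by at most $J-1$. Hence $k\le1+\log_2J$. Each run contributes at most $2\tau^2$, so $\Sigma\le\{8+3+2(1+\log_2J)\}\tau^2$.

\begin{lemma}
\label{lem:B}
Let $\Gamma\in\mathbb R^n$ have at most $N$ change-points and Haar detail coefficients $\gamma_I$. For $\tau>0$, let $B(\Gamma,\tau)=\sum_{I\in\mathcal D}\gamma_I^2\II(|\gamma_I|\le\tau)$. Then
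\[
B(\Gamma,\tau)\le(2N-1)_+(14+2\log_2J)\tau^2,\qquad E\{B(T_H\Gamma,\tau)\}\le25(2N+1)\tau^2 .
\]
\end{lemma}

{\bf Proof.} Let $\mathcal C(I)$ be the set of change-points $\eta$ with $\{\eta-1,\eta\}\subset I$. If it is empty, then $\gamma_I=0$. Any two of the sets $\mathcal C(I)$ are nested or disjoint, so there are at most $(2N-1)_+$ distinct non-empty ones.

Call the collection of all intervals that share a given non-empty $\mathcal C(I)$ a chain. The intervals of a chain are nested and have consecutive scales. The restrictions of $\Gamma$ to them form a doubling sequence, which starts from the smallest interval. That interval contributes at most $\tau^2$ to $B(\Gamma,\tau)$, and Lemma \ref{lem:chain} bounds the contribution of the others. This proves the first inequality.

Every $T_h\Gamma$ has at most $N+1$ change-points, and hence at most $2N+1$ chains. Let $A$ be a block of $2^{j_0}$ cyclically consecutive indices, $1\le j_0\le J$, specified by its length and its first index. Let $\mathcal A_A$ be the event that $T_H$ moves $A$ onto a dyadic interval which is the smallest interval of a chain of $T_H\Gamma$.

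An interval is the smallest of a chain exactly when it contains a change-point and neither of its halves contains all its change-points. This property depends only on the values of $\Gamma$ along $A$. So $\mathcal A_A$ is either empty, or is simply the event that $A$ is moved onto a dyadic interval. Conditionally on a non-empty $\mathcal A_A$, that interval is therefore uniform among the $2^{J-j_0}$ intervals at its scale. Equivalently, its successive dyadic ancestors extend it to the left or right independently and with equal probabilities.

The chain is an initial part of the doubling sequence with these sides, started from the values of $\Gamma$ along $A$ and continued up to scale $J$. By Lemma \ref{lem:chain}, its conditional expected contribution is at most $\tau^2+24\tau^2$. Since $\sum_AP(\mathcal A_A)$ is the expected number of chains, the second inequality follows.

\vspace{10pt}

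{\bf Proof of Theorem \ref{th:oracle}.}

We may assume $\bar\Lambda>0$. Put $K=N+1$. We first show that if $\Gamma$ has at most $K$ change-points, then
\begin{equation}
\label{eq:master}
E\|\hat\Lambda_t-\Lambda\|^2\le5\|\Lambda-\Gamma\|^2+2B(\Gamma,4t\bar\Lambda^{1/2})+40K\bar\Lambda t^2 .
\end{equation}
By orthonormality, the left-hand side is at most $\bar\Lambda+\sum_Ir_I$. At each scale there are at most $K$ intervals on which $\Gamma$ is not constant. Let $\mathcal T$ consist of those among them with $|I|\bar\Lambda>1$.

We first consider $I\notin\mathcal T$, and use (\ref{eq:small}). If $\Gamma$ is constant on $I$, then $\mu_I^2=(\mu_I-\gamma_I)^2$. For the other $I\notin\mathcal T$ we use $\mu_I^2\le|I|\bar\Lambda^2/4$. As $|I|\bar\Lambda\le1$, these $\mu_I^2$ sum to at most $K\bar\Lambda/2$. Next,
\[
\sum_{I\in\mathcal D}\bar\lambda_I\min(1,|I|^2\bar\Lambda^2)=\|\Lambda\|_1\sum_{j=1}^J\min(2^{-j},2^j\bar\Lambda^2)\le\|\Lambda\|_1\min(1,4\bar\Lambda)\le4\bar\Lambda n^* .
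\]
The conditions on $t$ give $n^*\psi(t)\le3Kt^2$. Hence
\begin{equation}
\label{eq:out}
\sum_{I\notin\mathcal T}r_I\le5\sum_{I\notin\mathcal T}(\mu_I-\gamma_I)^2+\tfrac52K\bar\Lambda+12K\bar\Lambda t^2 .
\end{equation}

We now consider $I\in\mathcal T$, and use (\ref{eq:large}) with $\kappa=2$. With $\tau=2t\bar\Lambda^{1/2}$, this gives $r_I\le17\bar\lambda_I+\mu_I^2\II(|\mu_I|\le\tau)$. If $|\mu_I|\le\tau$ and $|\gamma_I|>2\tau$, then $|\mu_I|\le|\mu_I-\gamma_I|$. It follows that
\[
\mu_I^2\II(|\mu_I|\le\tau)\le2(\mu_I-\gamma_I)^2+2\gamma_I^2\II(|\gamma_I|\le2\tau).
\]
Let $j'$ be the least $j\ge1$ with $2^j\bar\Lambda>1$. Then $2^{-j'}\|\Lambda\|_1\le\bar\Lambda n^*$. The sum of $\bar\lambda_I$ over the $I\in\mathcal T$ at scale $j'+i$ is thus at most $\bar\Lambda\min(K,2^{-i}n^*)$, and
\[
\sum_{I\in\mathcal T}\bar\lambda_I\le K\bar\Lambda[3+\{\log_2(n^*/K)\}_+]\le K\bar\Lambda\Big(3+\frac{t^2}{2\log2}\Big)\le\tfrac32K\bar\Lambda t^2 .
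\]
Therefore
\[
\sum_{I\in\mathcal T}r_I\le2\sum_{I\in\mathcal T}(\mu_I-\gamma_I)^2+2B(\Gamma,2\tau)+26K\bar\Lambda t^2 .
\]
Adding (\ref{eq:out}) and $\bar\Lambda$, and using $t^2\ge4$, proves (\ref{eq:master}).

Now let $\Gamma$ have at most $N$ change-points. The first bound of Lemma \ref{lem:B} turns (\ref{eq:master}) into (\ref{eq:dec}). Shifts do not change $\bar\Lambda$, $n^*$ or $\|\Lambda-\Gamma\|$, and $T_h\Gamma$ has at most $K$ change-points. We may therefore apply (\ref{eq:master}) to $T_h\Lambda$ and $T_h\Gamma$, and average over $h$. The second bound of Lemma \ref{lem:B} then gives the second inequality in (\ref{eq:ti}), with $C=2\cdot16\cdot50+40=1640$. The first inequality in (\ref{eq:ti}) is Jensen's.

\vspace{10pt}

{\bf Proof of Theorem \ref{th:exact}.}

Note that $\log_2J\sim\log_2\log n$. We bound the risk from above at the universal threshold, and from below uniformly in $(t,J_0)$. The lower bound only uses intensities in $[M/2,M]^n$.

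{\em Upper bound.} Let $t^2=2\log n$, $J_0=0$ and $\kappa>1$. We use (\ref{eq:small}) on the intervals on which $\Lambda$ is constant, and (\ref{eq:large}) on the at most $NJ$ others. This gives
\[
E\|\hat\Lambda_t-\Lambda\|^2\le M+nM\psi(t)+\{1+4\kappa^2(\kappa-1)^{-2}\}NJM+B(\Lambda,\kappa tM^{1/2}).
\]
The first three terms are $O(\log n)$. By Lemma \ref{lem:B}, the last is at most $4\kappa^2(2N-1)M(7+\log_2J)\log n$. We let $n\to\infty$ and then $\kappa\downarrow1$.

{\em Lower bound for low thresholds.} Fix $\epsilon\in(0,1)$ and put $t_\epsilon^2=2(1-\epsilon)\log n$. Suppose that $t<t_\epsilon$, and let the scale $j$ satisfy $\log^3n\le2^j<2\log^3n$.

If $J_0\ge j$, let $\Lambda$ equal $M$ at the first $2^{j-1}$ indices and $M/2$ elsewhere. One discarded coefficient then has $\mu_I^2=2^jM^2/16$, so the risk is at least $(M^2/16)\log^3n$.

If $J_0<j$, let $\Lambda$ be constant and equal to $M$, and take any $I$ at scale $j$. For large $n$, the event $s/2\le S\le2s$ has probability at least $1/2$. Given such an $S$, the values of $f$ form a grid on $[-S^{1/2},S^{1/2}]$ with spacing $2S^{-1/2}$. So one of them lies in $(t_\epsilon,t_\epsilon+2S^{-1/2}]$. At this value, Lemma \ref{lem:fg} gives $t^2<g^2\le t_\epsilon^2+o(1)$, and $d^2=f^2S/|I|\ge Mt_\epsilon^2/2$. The conditional probability of this value is
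\[
\binom SU2^{-S}=\binom SU\Big(\frac US\Big)^U\Big(\frac VS\Big)^Ve^{-g^2/2}\ge\frac{e^{-g^2/2}}{S+1}\ge n^{-1+\epsilon-o(1)},
\]
where we used the standard fact that $U$ is a mode of $\mathrm{Bin}(S,U/S)$. Summing over the $n2^{-j}$ intervals at this scale, the risk is at least $n^{\epsilon-o(1)}$.

In both cases the risk is of larger order than $\log n\,\log_2J$, uniformly in $t<t_\epsilon$ and $J_0$.

{\em A building block.} For $t\ge t_\epsilon$ we construct an intensity with many coefficients just below the threshold. Put $\vartheta=(1-\epsilon)Mt_\epsilon^2$ and $q=\lceil\log J\rceil$. Let $Q$ be the largest integer for which $b=1+q(2^Q-1)$ satisfies $4^{N+1}b\le J$. Then $Q\sim\log_2J$, and $b$ is of exact order $J$.

For a vector $A$ of length $2^{j_0}$ and an integer $p\ge j_0$, let $\mathcal E_p(A)$ be the result of the following doubling sequence. At scales $j_0+1,\ldots,p+1$ we attach on the left. We then make $Q$ runs, alternately on the right and on the left, of lengths $q,2q,\ldots,2^{Q-1}q$. The result has length $2^{p+b}$. It has the same end values $\alpha_0,\alpha_1$ and the same number of change-points as $A$.

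Put $D=|\alpha_1-\alpha_0|$, and suppose that, as $n\to\infty$,
\begin{equation}
\label{eq:cond}
2^pD^2\sim\vartheta,\qquad |z_{p+1}|=2^{j_0-p-1}|a_{j_0}-\alpha_0|=o(D).
\end{equation}
For $k=0,\ldots,Q-1$, the run of length $q2^k$ consists of the scales $u_k+i$ with $1\le i\le q2^k$, where $u_k=p+1+q(2^k-1)$. By (\ref{eq:rec}), $|z_{u_k+i}|=2^{-i}|z_{u_k}\pm D|$. Once $|z_{p+1}|\le D$, induction gives $|z_{u_k}|\le2^{1-q}D$ for all $k\ge1$. Thus $z_{u_k}=o(D)$ uniformly in $k\ge0$, and
\[
y_{u_k+i}^2=\{1+o(1)\}\,\vartheta\,2^{u_k-p-i}
\]
uniformly in $k$ and $i$. At the last $q$ scales of each run, the exponent $u_k-p-i$ takes the values $0,-1,\ldots,1-q$. We call the coefficients at these scales {\em marked}. Each has square at most $\{1+o(1)\}\vartheta$, and their squares sum to $\{2+o(1)\}\vartheta Q$.

{\em The least favourable intensity.} For $i=1,\ldots,N$, let $p_i=4^ib$ and $D_i=(\vartheta2^{-p_i})^{1/2}$. With commas denoting concatenation, define
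\[
A_1=\mathcal E_{p_1}(0,D_1),\qquad A_{i+1}=\mathcal E_{p_{i+1}}\big(A_i,\ \mathcal E_{p_i}(D_i,D_{i+1})\big),\quad i=1,\ldots,N-1 .
\]
By induction, $A_i$ has length $2^{p_i+b}$, entries in $[0,D_1]$, first entry $0$, last entry $D_i$ and exactly $i$ change-points.

The construction of $A_N$ applies the building block $2N-1$ times, and we check (\ref{eq:cond}) for each application. For the pairs $(0,D_1)$ and $(D_i,D_{i+1})$, we have $2^pD^2\sim\vartheta$ because $D_{i+1}=o(D_i)$, and $|z_{p+1}|=2^{-p-1}D$. For the outer application in $A_{i+1}$, we have $p=4p_i$, $D=D_{i+1}$ and $j_0=p_i+b+1$. Hence $2^pD^2=\vartheta$ and
\[
|z_{p+1}|/D\le2^{b-3p_i}D_1/D_{i+1}\le2^{b-p_i}\to0 .
\]

As $p_N+b\le J$, we can extend $A_N$ to length $n$ by repeating its last entry. Let $\Lambda$ be $M$ minus the extended vector. It has $N$ change-points and entries in $[M-D_1,M]$, where $D_1\to0$. Every vector in the construction occupies a dyadic interval. So the marked coefficients are, up to sign, detail coefficients $\mu_I$ of $\Lambda$ on distinct intervals.

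{\em Lower bound for high thresholds.} For a marked $I$, we have $\nu^2\le\{1-\epsilon+o(1)\}t_\epsilon^2$. Also $s\ge2^bM/2$, which grows as a power of $n$. By Lemma \ref{lem:fisz} and Chebyshev's inequality, the event
\[
f^2\le(1-\epsilon/2)t_\epsilon^2,\qquad S\ge s/2
\]
has probability $1-o(1)$, uniformly over the marked $I$. On this event, Lemma \ref{lem:fg} gives $|g|\le t_\epsilon$ for large $n$. Then $\hat\mu_I=0$ for every $t\ge t_\epsilon$ and every $J_0$. The risk is therefore at least
\[
\{1-o(1)\}(2N-1)\,2\vartheta Q=\{1-o(1)\}(1-\epsilon)^2\,4(2N-1)M\log n\,\log_2J .
\]
Since $\epsilon$ is arbitrary, the proof is complete.

\vspace{10pt}

{\bf Proof of Theorem \ref{th:minimax}.}

We first prove (\ref{eq:cv}). Put $K=N+1$. The vectors $\mathbf X'$ and $\mathbf X''$ are independent, and each has independent Poisson entries with mean vector $\Lambda/2$. Let $l$ be the least integer $l\ge2$ with $n^*\exp(-t_l^2/2)\le K$. Then $l\le L$ and $t_l^2\le4\log(e+n^*/K)$. For either version of the candidates, (\ref{eq:ti}) applied to $\Lambda/2$ and $\Gamma/2$ gives
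\begin{equation}
\label{eq:Fl}
E\|F_l-\Lambda\|^2\le5\|\Lambda-\Gamma\|^2+CK\bar\Lambda\log(e+n^*/K).
\end{equation}

Let $\mathcal U$ be the set of the unit vectors $(F_{l'}-F_l)/\|F_{l'}-F_l\|$ with $F_{l'}\ne F_l$. Let $\zeta=\max_{u\in\mathcal U}|\langle2\mathbf X''-\Lambda,u\rangle|$, with $\zeta=0$ if $\mathcal U$ is empty. By the definition of $\Lambda^\star$,
\begin{align*}
\|\Lambda^\star-\Lambda\|^2-\|F_l-\Lambda\|^2&\le2\langle2\mathbf X''-\Lambda,\Lambda^\star-F_l\rangle\\
&\le2\zeta(\|\Lambda^\star-\Lambda\|+\|F_l-\Lambda\|).
\end{align*}
Hence $\|\Lambda^\star-\Lambda\|\le\|F_l-\Lambda\|+2\zeta$, and so $\|\Lambda^\star-\Lambda\|^2\le2\|F_l-\Lambda\|^2+8\zeta^2$.

The entries of $2\mathbf X''-\Lambda$ are independent and centred, with variances at most $2\bar\Lambda$. They are also independent of $\mathcal U$. Thus $E(\zeta^2)\le2\bar\Lambda E|\mathcal U|$. Let $S'=\sum_iX_i'$. By Lemma \ref{lem:fg}, all candidates with $2^{l'}\ge2S'$ equal the same constant vector. Hence $|\mathcal U|\le\min\{L-1,\log_2(1+S')\}$. As $L-1\le\log_2n$, Jensen's inequality gives
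\[
E|\mathcal U|\le\log_2(1+n^*)\le K\log_2(1+n^*/K).
\]
Together with (\ref{eq:Fl}), this proves (\ref{eq:cv}).

We next prove the upper bound in (\ref{eq:mm}). Put $n_M=n\min(1,M)$, so that $n_M\ge1$ and $n^*\le n_M$. If $N\le n_M$, we take $\Gamma=\Lambda$ in (\ref{eq:cv}) and use $\log(e+x)\le2\log(1+x)$ for $x\ge1$. If $N>n_M$, then $n_M=nM$, and we take $\Gamma=0$, which has no change-points. The risk is then at most $10nM^2+CM\log(e+n_M)\le CMn_M$, while $\phi\ge Mn_M\log2$.

The lower bound follows from a standard reduction to testing. Take $k=\lfloor N/2\rfloor\ge N/3$ disjoint blocks of length $\ell=\lfloor n/k\rfloor\ge\max(2,n/N)$. Put
\[
x=\ell\min(1,M),\qquad G=\max(2,\lfloor x^{1/2}\rfloor),\qquad w=\lfloor\ell/G\rfloor,\qquad \Delta^2=\frac{M\log(1+x)}{16w}.
\]
Then $wM\ge x/(2G)\ge\min(x/4,x^{1/2}/2)\ge\frac14\log(1+x)$, so $\Delta\le M/2$. Also, $1+x\le1+(G+1)^2\le G^4$.

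Start from the constant intensity $M/2$. Independently in each block, choose uniformly one of $G$ fixed disjoint intervals of length $w$, and raise the intensity on it by $\Delta$. This defines a prior on $\mathcal P_n(N,M)$.

Fix a block. Let $Y_1,\ldots,Y_G$ be the likelihood ratios of its $G$ alternatives with respect to the constant intensity $M/2$, and let $E_*$ denote expectation under that constant intensity. Then
\[
E_*(Y_i^2)=\exp(2w\Delta^2/M)=(1+x)^{1/8}\le G^{1/2}.
\]
The data outside the block, and any randomization, carry no information on the choice made in it. So any rule identifies this choice with probability at most
\[
G^{-1}E_*\big(\max_iY_i\big)\le G^{-1}\Big\{\sum_iE_*(Y_i^2)\Big\}^{1/2}\le G^{-1/4}<0.85 .
\]
Apply this to the rule that picks the alternative nearest to $\check\Lambda$ on the block. Distinct alternatives are at squared distance $2w\Delta^2$, so the loss on the block is at least $w\Delta^2/2$ whenever the rule errs. Summing over the blocks, the Bayes risk is at least $0.15\,kw\Delta^2/2\ge NM\log(1+x)/640$. As $x\ge n_M/N$, this is at least $\phi/640$.

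\vspace{10pt}

{\bf Proof of Theorem \ref{th:other}.}

We show that
\begin{equation}
\label{eq:gen}
r_I\le2v\psi(t)\ \text{ if $\Theta$ is constant on $I$},\qquad
r_I\le6v+\mu_I^2\II(|\mu_I|\le4tv^{1/2})\ \text{ for all } I .
\end{equation}
For a mean vector with at most $N+1$ change-points, the risk of the decimated smoother is then at most
\[
v+2vn\psi(t)+6v(N+1)J+B(\Theta,4tv^{1/2}).
\]
Both claims follow from Lemma \ref{lem:B}, as at the end of the proof of Theorem \ref{th:oracle}.

In the Gaussian case, the first part of (\ref{eq:gen}) follows from (\ref{eq:psi}). If $|\mu_I|>4tv^{1/2}$, then $|g|\le t$ implies $|d-\mu_I|\ge|\mu_I|/2$. This has probability at most $4v/\mu_I^2$, so (\ref{eq:split}) gives the second part.

In the chi-squared case, let $M=\max_i\theta_i$, so that $v=2M^2/m$, and let $\bar X=S/|I|$. By (\ref{eq:gc}), $d^2\le(2/m)\bar X^2g^2$.

Suppose that $\Theta$ is constant on $I$. Then $U$ and $V$ are i.i.d.\ gamma variables with shape $a=m|I|/4$, so $W/S$, and hence $g$, is independent of $\bar X$. The law of $W/S$ does not depend on their scale parameter. Taking that parameter equal to one, Markov's inequality gives, for $0<x<1$,
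\[
P(W/S>x)\le E\exp\Big(\frac{xU}{1+x}-\frac{xV}{1-x}\Big)=(1-x^2)^a .
\]
By symmetry and (\ref{eq:gc}), $P(|g|>u)\le2e^{-u^2/2}$. Since $E(\bar X^2)\le2M^2$, the first part of (\ref{eq:gen}) follows from (\ref{eq:psi}).

Finally, suppose that $|\mu_I|>4tv^{1/2}$. Then $|g|\le t$ implies that $\bar X>2M$ or $|d|\le2tv^{1/2}<|\mu_I|/2$. By Chebyshev's inequality and $\mu_I^2\le|I|M^2/4$,
\[
P(|g|\le t)\le\frac{v}{|I|M^2}+\frac{4v}{\mu_I^2}\le\frac{5v}{\mu_I^2}.
\]
By (\ref{eq:split}), this gives the second part of (\ref{eq:gen}) and completes the proof.

\begin{thebibliography}{99}

\bibitem[Baraud and Birg\'e(2009)]{bb09}
Y.~Baraud and L.~Birg\'e. Estimating the intensity of a random measure by histogram type estimators. {\em Probability Theory and Related Fields}, 143:239--284, 2009.

\bibitem[Birg\'e(2007)]{b07}
L.~Birg\'e. Model selection for Poisson processes. In {\em Asymptotics: Particles, Processes and Inverse Problems}. IMS, 2007. arXiv:math/0609549.

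\bibitem[Birg\'e and Massart(2001)]{bm01}
L.~Birg\'e and P.~Massart. Gaussian model selection. {\em Journal of the European Mathematical Society}, 3:203--268, 2001.

\bibitem[Cleynen and Lebarbier(2014)]{cl14}
A.~Cleynen and E.~Lebarbier. Segmentation of the Poisson and negative binomial rate models: a penalized estimator. {\em ESAIM: Probability and Statistics}, 18:750--769, 2014.

\bibitem[Coifman and Donoho(1995)]{cd95}
R.~R. Coifman and D.~L. Donoho. Translation-invariant de-noising. In {\em Wavelets and Statistics}, pages 125--150. Springer, 1995.

\bibitem[Donoho and Johnstone(1994)]{dj94}
D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. {\em Biometrika}, 81:425--455, 1994.

\bibitem[Fryzlewicz(2017)]{f17}
P.~Fryzlewicz. Likelihood ratio Haar variance stabilization and normalization for Poisson and other non-Gaussian noise removal. arXiv:1701.07263, 2017.

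\bibitem[Fryzlewicz(2018)]{f18}
P.~Fryzlewicz. Tail-greedy bottom-up data decompositions and fast multiple change-point detection. {\em Annals of Statistics}, 46:3390--3421, 2018.

\bibitem[Fryzlewicz and Nason(2004)]{fn04}
P.~Fryzlewicz and G.~P. Nason. A Haar-Fisz algorithm for Poisson intensity estimation. {\em Journal of Computational and Graphical Statistics}, 13:621--638, 2004.

\bibitem[Gao et~al.(2020)]{ghz20}
C.~Gao, F.~Han and C.-H. Zhang. On estimation of isotonic piecewise constant signals. {\em Annals of Statistics}, 48:629--654, 2020.

\bibitem[Kolaczyk and Nowak(2004)]{kn04}
E.~D. Kolaczyk and R.~D. Nowak. Multiscale likelihood analysis and complexity penalized estimation. {\em Annals of Statistics}, 32:500--527, 2004.

\bibitem[Nason(1996)]{n96}
G.~P. Nason. Wavelet shrinkage using cross-validation. {\em Journal of the Royal Statistical Society, Series B}, 58:463--479, 1996.

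\bibitem[Nason and Silverman(1995)]{ns95}
G.~P. Nason and B.~W. Silverman. The stationary wavelet transform and some statistical applications. In {\em Wavelets and Statistics}, pages 281--299. Springer, 1995.

\bibitem[Neufeld et~al.(2024)]{ndgw24}
A.~Neufeld, A.~Dharamshi, L.~L. Gao and D.~Witten. Data thinning for convolution-closed distributions. {\em Journal of Machine Learning Research}, 25, 2024.

\bibitem[Reynaud-Bouret and Rivoirard(2010)]{rr10}
P.~Reynaud-Bouret and V.~Rivoirard. Near optimal thresholding estimation of a Poisson intensity on the real line. {\em Electronic Journal of Statistics}, 4:172--238, 2010.

\bibitem[Walther(2021)]{w21}
G.~Walther. Tail bounds for empirically standardized sums. arXiv:2109.06371, 2021.

\end{thebibliography}

\end{document}
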